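# Local signed-product regression: improving on the local Walsh average without error symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Zou and Wang (2012) proved that local Walsh-average regression is asymptotically normal in the model $Y=m(T)+\sigma(T)\varepsilon$ when $\sigma$ is continuous and the error density $g$ is symmetric. The variance is proportional to $1/(12\tau^2)$, where $\tau=\int g^2$. We replace sums of pairs of residuals by signed functions of their products, and obtain an asymptotically normal estimator that needs no symmetry and still only continuity of $\sigma$. The error law $G$ must have either mean zero, finite variance and no atom at zero, or median zero and a Lipschitz density that is positive at zero. The constant $12\tau^2$ is replaced by an information number $J(G)$. For symmetric errors $J(G)$ is the Fisher information. In the mean-zero case it is at least the inverse variance, so the estimator is never asymptotically less efficient than least squares. We also show that $J(G)$ cannot be improved by any uniformly asymptotically normal estimator with the same bias. This bound is proved for symmetric laws and for analytic, polynomially tailed densities whose two Mellin transforms have no common zero in a certain strip. For some of the latter, $J(G)$ is strictly below the Fisher information.

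*AMS subject classifications:* 62G05, 62G08, 62G20.

*Keywords:* Asymmetric errors; Asymptotic efficiency; Heteroscedasticity; Local polynomial regression; Walsh-average regression.

## 1. Introduction

Let $(t_i,y_i)$, $1\le i\le n$, be independent observations from the model
$$Y=m(T)+\sigma(T)\varepsilon. \tag{1}$$
The real covariate $T$ has density $f$, the scale function $\sigma$ is positive, and the error $\varepsilon$ is independent of $T$ with unknown law $G$. We wish to estimate $m(t_0)$ or a derivative $m^{(r)}(t_0)$.

The local least squares (LLS) polynomial estimator [5] requires no symmetry of $G$ and only continuity of $\sigma$, but it is inefficient under heavy tails. Kai, Li and Zou [8] addressed this with local composite quantile regression. Feng, Zou and Wang [6] then proposed local Walsh-average regression (LWAR), which minimizes a kernel-weighted sum of $|e_i+e_j|$ over pairs of residuals. Their Theorem 1 assumes a symmetric, positive, Lipschitz error density $g$ and a bandwidth with $h\to0$ and $nh^2\to\infty$. It gives a normal limit whose variance is that of LLS with $\operatorname{var}(\varepsilon)$ replaced by $1/(12\tau^2)$, where $\tau=\int g^2$.

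This result has two limitations. Without symmetry, LWAR is in general inconsistent for $m(t_0)$. With symmetry, $12\tau^2$ is below the Fisher information $I(G)$ unless $G$ is logistic, and LWAR can be less efficient than LLS.

Other work addresses these points in several ways. Linton and Xiao [9] constructed a kernel estimator that adapts to an unknown error law. Sun, Gai and Lin [12] and Zhao and Xiao [15] combined local quantile estimators with weights. The closest result is that of Young, Shah and Samworth [14]. Their outrigger estimator attains the inverse Fisher information without symmetry, and without the structure (1). It relies on moment conditions, smoothness of the data-generating distribution, and a smooth consistent estimator of the conditional score.

We ask what is attainable when $G$ is asymmetric and $\sigma$ is only continuous, as in [6]. The difficulty is that an estimating function with mean zero at one scale usually has nonzero mean at nearby scales. Continuity alone gives no rate for the resulting bias. We therefore use pairwise estimating functions that have mean zero at all scales. They lead to the local signed-product regression (LSPR) estimator, for which we prove three results under Conditions (C1)–(C4) of Section 2.3.

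1. LSPR is asymptotically normal, with an information number $J(G)$ in place of $12\tau^2$ (Theorem 1). Symmetry is not needed, and $nh\to\infty$ replaces $nh^2\to\infty$. Errors centered at their mean need no density, and errors centered at their median need no moments.
2. We have $J(G)=I(G)$ for symmetric errors, and $J(G)\ge1/\operatorname{var}(\varepsilon)$ for mean-zero errors (Proposition 1).
3. For symmetric laws and for laws satisfying Condition (C5), no estimator with the same bias has a smaller normal limit variance uniformly over an equicontinuous class of scale functions (Theorem 2). Some of these laws have $J(G)<I(G)$. For them, the Fisher variance reached in [14] under smoothness cannot be reached uniformly over this class.

Several ingredients are borrowed. Binning before smoothing is used by Brown, Cai and Zhou [3], split-sample one-step estimation by Bickel [2], and a growing set of moment conditions by Newey [10]. The use of a wider auxiliary window is the idea of [14]. The relation between unbiased estimating functions and mixture nuisance parameters is studied by Amari and Kawanabe [1]. Letting a rough function imitate a random mixture in a lower bound is a device found in Wang et al. [13]. We have not found the estimating functions (2) or the number $J(G)$ in earlier work.

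Section 2 gives the estimator and its properties, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Local $p$-polynomial signed-product regression

### 2.1. The estimation procedure

Let $\varepsilon'$ be an independent copy of $\varepsilon$. LWAR rests on the identity $E\operatorname{sgn}(s\varepsilon+s'\varepsilon')=0$ for all scales $s,s'>0$, which comes from symmetry. We use an identity that holds for every $G$.

Let $\Phi$ be the space of infinitely differentiable functions on $\mathbb R$ with compact support in $(0,\infty)$, with the norm
$$\|\phi\|=\sup_{w>0}\{|\phi'(w)|+(1+w)|\phi''(w)|\}+\int|\phi'|.$$
For $\phi\in\Phi$ put
$$A_\phi(x,y)=\operatorname{sgn}(x)\,\phi(-xy). \tag{2}$$
This is a smooth function that vanishes unless $x$ and $y$ have opposite signs. Hence $A_\phi(sx,s'y)=\operatorname{sgn}(x)\phi(-ss'xy)$ changes sign when $x$ and $y$ are exchanged, and
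$$E A_\phi(s\varepsilon,s'\varepsilon')=0\qquad\text{for all } s,s'>0. \tag{3}$$

Fix a sequence $\phi_1,\phi_2,\dots$ in $\Phi$ with $\|\phi_l\|\le1$ and dense linear span. Such a sequence exists because $\Phi$ is separable. For a bandwidth $h$, set
$$N=nh,\quad \lambda=\min(N,1/h),\quad L=\lceil\log\lambda\rceil,\quad \eta=\lambda^{-1/16},$$
$$B=\lceil N^{1/2}\lambda^{-1/4}\rceil,\quad \delta=h/B,\quad k=n\delta,\quad k_0=2\lfloor k/L\rfloor+1 .$$
Write $\mathbf A=(A_{\phi_1},\dots,A_{\phi_L})^T$. None of these choices depends on $m$, $\sigma$, $f$ or $G$.

Cut $(t_0-h,t_0+h]$ into $2B$ *inner bins* of length $\delta$, and append $\lceil k\rceil$ *reference bins* of the same length on the right. Let $x_b$ be the midpoint of bin $b$. Section 2.2 uses (3) to construct an estimate $\hat\theta_b$ of $m(x_b)$ in each inner bin. For a kernel $K$, let $(\hat\beta_0,\dots,\hat\beta_p)$ minimize
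$$\sum_{b\text{ inner}}\Big\{\hat\theta_b-\sum_{j=0}^p\beta_j(x_b-t_0)^j\Big\}^2K\Big(\frac{x_b-t_0}{h}\Big). \tag{4}$$
The LSPR estimator is $\hat m^{(r)}(t_0)=r!\hat\beta_r$ for $0\le r\le p$.

### 2.2. Computational algorithm

Let $n_b$ be the number of observations in bin $b$. Split them, in the order of their indices, into three parts of sizes $k_0$, $k_0$ and $n_b'=n_b-2k_0$. If some $n_b'\le0$, set the estimator to zero.

*Step 1.* In every bin, compute a pilot $\tilde\theta_b$ from the responses in the first part. Use their mean if $m$ is the conditional mean, and their median if $m$ is the conditional median. Let $\tilde\theta_*$ be the pilot of the first reference bin.

*Step 2.* Let $b(j)$ be the bin containing $t_j$, and put
$$\hat{\boldsymbol\psi}(x)=\frac1{n_R}\sum_j\mathbf A(x,\,y_j-\tilde\theta_{b(j)}).$$
The sum runs over the $n_R=\lceil k\rceil k_0$ observations in the second parts of the reference bins.

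*Step 3.* In each inner bin $b$, summing over its second part, compute
$$\hat{\boldsymbol\Gamma}_b=\frac1{k_0}\sum_i(\hat{\boldsymbol\psi}\hat{\boldsymbol\psi}^T)(y_i-\tilde\theta_*),\qquad
\hat{\mathbf d}_b=\frac1{k_0\eta}\sum_i\{\hat{\boldsymbol\psi}(y_i-\tilde\theta_*+\eta)-\hat{\boldsymbol\psi}(y_i-\tilde\theta_*)\}.$$
Let $\hat{\mathbf c}_b\in\mathbb R^L$ minimize
$$\hat Q_b(\mathbf c)=\mathbf c^T\hat{\boldsymbol\Gamma}_b\mathbf c+L^2(1-\mathbf c^T\hat{\mathbf d}_b)^2+|\mathbf c|^2/L .$$

*Step 4.* In each inner bin $b$, summing over its third part, put
$$\hat\theta_b=\tilde\theta_b+\frac1{n_b'}\sum_i\hat{\mathbf c}_b^T\hat{\boldsymbol\psi}(y_i-\tilde\theta_b).$$

Both minimization problems are quadratic, so no iteration is needed.

### 2.3. Asymptotic properties

Let $K$ be a bounded, Riemann integrable, symmetric density supported in $[-1,1]$. Put $\mathbf z(u)=(1,u,\dots,u^p)^T$ and $\mathbf S=\int\mathbf z\mathbf z^TK$. The equivalent kernel is $K_r^*(u)=\mathbf e_{r+1}^T\mathbf S^{-1}\mathbf z(u)K(u)$, where $\mathbf e_{r+1}$ is the $(r+1)$th unit vector. We use the following conditions.

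(C1) $m$ is Lipschitz in a neighborhood of $t_0$.

(C2) $f$ is continuous at $t_0$, and $f_0=f(t_0)>0$.

(C3) $\sigma$ is continuous at $t_0$, and $\sigma_0=\sigma(t_0)>0$.

(C4) One of the following holds:

- (a) $E\varepsilon=0$, $E\varepsilon^2<\infty$ and $P(\varepsilon=0)=0$; the pilots are then means.
- (b) $G(0)=1/2$, and $G$ has a Lipschitz density $g$ with $g(0)>0$; the pilots are then medians.

Conditions (C1)–(C4) of [6] imply these, with case (b). Define
$$\psi_\phi(x)=EA_\phi(x,\varepsilon'),\qquad d_\phi=E\,\partial_xA_\phi(\varepsilon,\varepsilon')=E\{|\varepsilon'|\phi'(-\varepsilon\varepsilon')\},$$
$$J=J(G)=\sup_{\phi\in\Phi:\ d_\phi\ne0}\ \frac{d_\phi^2}{E\psi_\phi^2(\varepsilon)} .$$
This is modeled on Huber's variational definition of Fisher information [7]. As usual, $I(G)=\int g'^2/g$ if $G$ has an absolutely continuous density, and $I(G)=\infty$ otherwise.

**Proposition 1.** *Under (C4), $0<J(G)\le I(G)$, and the following hold.*

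*(i) In case (a), $J(G)\ge1/E\varepsilon^2$.*

*(ii) If $G$ has a Lipschitz density, then $J(G)\ge g(0)^2/[G(0)\{1-G(0)\}]$.*

*(iii) If $G$ is symmetric, then $J(G)=I(G)$, whether finite or infinite.*

Let $\mathcal V$ be the closure of $\{\psi_\phi:\phi\in\Phi\}$ in $L^2(G)$. If $J<\infty$, the Riesz theorem gives a unique $\psi^*\in\mathcal V$ with
$$E\psi^*(\varepsilon)\psi_\phi(\varepsilon)=d_\phi/J\ \ \text{for all }\phi\in\Phi,\qquad E\psi^{*2}(\varepsilon)=1/J. \tag{5}$$
If $J=\infty$, put $\psi^*=0$, so that (5) still holds. By (3), $E\psi^*(\varepsilon)=0$.

Let $\bar m_r$ be the nonrandom value of $r!\hat\beta_r$ obtained when $\hat\theta_b$ is replaced by $m(x_b)$ in (4). Put
$$V_r=\frac{r!^2\,\sigma_0^2}{f_0\,J(G)}\int K_r^{*2}.$$

**Theorem 1.** *Assume (C1)–(C4), $h\to0$ and $nh\to\infty$, and let $0\le r\le p$.*

*(i) The estimator has the representation*
$$\hat m^{(r)}(t_0)-\bar m_r=\frac{r!\,\sigma_0}{f_0\,nh^{r+1}}\sum_{i=1}^nK_r^*\Big(\frac{t_i-t_0}{h}\Big)\psi^*(\varepsilon_i)+o_p\{(nh^{2r+1})^{-1/2}\}.$$

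*(ii) Let $j=p+1$ if $p-r$ is odd, and $j=p+2$ if $p-r$ is even. If $m$ is $j$ times differentiable at $t_0$, the asymptotic bias is*
$$\bar m_r-m^{(r)}(t_0)=\frac{r!}{j!}\,m^{(j)}(t_0)\,h^{j-r}\int u^jK_r^*(u)\,du+o(h^{j-r}).$$

*(iii) We have*
$$\sqrt{nh^{2r+1}}\,\{\hat m^{(r)}(t_0)-\bar m_r\}\to N(0,V_r)$$
*in distribution. The conditional law given $t_1,\dots,t_n$ has the same limit in probability.*

*Parts (i) and (iii) remain valid when $m$ and $\sigma$ depend on $n$, provided that (C1) and (C3) hold uniformly in $n$ with a fixed $\sigma_0$.*

The next theorem shows that $J(G)$ is a property of the problem and not only of our method. For asymmetric laws it uses one more condition.

(C5) For some $q,c,C>0$, the law $G$ has a density $g(x)\ge c(1+|x|)^{-1-q}$. This density extends analytically to $\{x\in\mathbb C:|\operatorname{Im}x|<c(1+|\operatorname{Re}x|)\}$ and satisfies $|g(x)|\le C(1+|x|)^{-1-q}$ there. The two functions $z\mapsto\int_0^\infty x^zg(\pm x)\,dx$ have no common zero in the strip $\Omega=\{-1/2<\operatorname{Re}z<q/2\}$.

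Let $\mathcal H$ be the class of functions whose derivatives of orders $0,\dots,p+1$ are bounded by one. Let $\mathcal S$ be the class of positive functions with $\sigma(t_0)=1$ and
$$|\log\sigma(t)-\log\sigma(t')|\le1/\log(1/|t-t'|)\qquad(0<|t-t'|<1).$$
Theorem 1(iii) holds, with $\sigma_0=1$, along every sequence in $\mathcal H\times\mathcal S$.

**Theorem 2.** *Assume (C2) and (C4), and suppose that $G$ is symmetric or satisfies (C5). Let $h\to0$ with $\liminf nh^{2p+3}>0$. Let $\check m_n$ be any estimator, which may use $G$ and $f$, such that*
$$\sqrt{nh^{2r+1}}\,(\check m_n-\bar m_r)\to N(0,V)$$
*in distribution along every sequence $(m_n,\sigma_n)$ in $\mathcal H\times\mathcal S$. Then $V\ge V_r$.*

The bandwidth condition includes the optimal order $n^{-1/(2p+3)}$ for $\mathcal H$.

**Remark 1.** Assume (C4) and (C5), and let $\ell=-g'/g$. Integration by parts gives $d_\phi=E\ell\psi_\phi$, so $J\psi^*$ is the projection of $\ell$ on $\mathcal V$. Differentiating (3) in $s$ shows that the scale score $x\ell(x)-1$ is orthogonal to $\mathcal V$. By Bessel's inequality,
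$$J(G)\le I(G)-\frac{\{E\varepsilon\ell^2(\varepsilon)\}^2}{E\{\varepsilon\ell(\varepsilon)-1\}^2}.$$
So the Fisher variance is unattainable in the sense of Theorem 2 whenever $E\varepsilon\ell^2(\varepsilon)\neq0$.

### 2.4. Asymptotic relative efficiency

Let $\boldsymbol\mu=\int\mathbf zK$ and $\mathbf U=\mathbf I+\boldsymbol\mu\mathbf e_1^T$. The two matrices and the vector $\boldsymbol c_p$ in Theorem 1 of [6] are
$$\mathbf U\mathbf S,\qquad \mathbf U\Big(\int\mathbf z\mathbf z^TK^2\Big)\mathbf U^T,\qquad \mathbf U\int u^{p+1}\mathbf zK.$$
The factor $\mathbf U$ cancels in the formulas of that theorem. Thus the LWAR variance is exactly $V_r$ with $12\tau^2$ in place of $J(G)$. For odd $p-r$, the estimators LLS, LWAR and LSPR have the same leading bias.

When $I(G)<\infty$, we have $\tau=E\{G(\varepsilon)-1/2\}\ell(\varepsilon)$. The Cauchy–Schwarz inequality gives $12\tau^2\le I(G)$, with equality only for logistic laws.

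Define the asymptotic relative efficiency (ARE) as the ratio of asymptotic mean squared errors, each at its optimal bandwidth. Theorem 1 and Proposition 1 give the following.

**Corollary 1.** *Assume (C1)–(C4) and that $m''(t_0)$ exists and is nonzero. Consider local linear estimation of $m(t_0)$.*

*(i) In case (a), the ARE of LSPR with respect to LLS is $\{J(G)E\varepsilon^2\}^{4/5}\ge1$.*

*(ii) Under the conditions of [6], its ARE with respect to LWAR is $\{I(G)/(12\tau^2)\}^{4/5}\ge1$. The inequality is strict unless $G$ is logistic.*

For local quadratic estimation of $m'(t_0)$ with $m'''(t_0)\ne0$, the exponent is $4/7$.

## 3. Examples

Table 1 lists AREs with respect to LLS. The LWAR entries are from [6], and the symmetric LSPR entries follow from Proposition 1(iii).

The last row is the mean-zero law $0.95N(-0.5,1)+0.05N(9.5,1)$, which models one-sided outliers. Its variance is $5.75$, and Proposition 1(ii) gives $J\ge0.496$.

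**Table 1.** ARE with respect to LLS.

| Error | LWAR, $m$ | LSPR, $m$ | LWAR, $m'$ | LSPR, $m'$ |
|---|---|---|---|---|
| Normal | 0.964 | 1 | 0.974 | 1 |
| Laplace | 1.383 | 1.741 | 1.261 | 1.486 |
| $t(3)$ | 1.670 | 1.741 | 1.443 | 1.486 |
| $t(4)$ | 1.310 | 1.330 | 1.213 | 1.226 |
| One-sided outliers | not covered | $\ge2.3$ | not covered | $\ge1.8$ |

Asymmetric laws satisfying (C4) and (C5) are obtained as follows. Let $g_0$ be the $t(q)$ density with $q>2$, and let $\ell_0=-g_0'/g_0$. Let $s$ be an odd rational function, bounded on $\mathbb R$, with $\int xsg_0=0$. For small $\alpha$, put $g=g_0(1+\alpha s)$.

The two transforms in (C5) add up to $\int|x|^zg_0$. This is a constant multiple of $q^{z/2}\Gamma\{(1+z)/2\}\Gamma\{(q-z)/2\}$, which has no zeros, so (C5) holds. Moreover,
$$E\varepsilon\ell^2(\varepsilon)=\alpha\int sg_0\{2(x\ell_0)'-x\ell_0^2\}+O(\alpha^2).$$
The function in braces is odd and not proportional to $x$, so $s$ can be chosen to make the integral nonzero. Remark 1 then gives $J(G)<I(G)$ for small $\alpha\ne0$.

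## 4. Discussion

Symmetry was regarded in [6] as the basic condition behind the efficiency gains of LWAR. Identity (3) shows that in model (1) it can be dropped, with no extra smoothness of the scale and with full efficiency when the errors happen to be symmetric.

Our results are first-order asymptotic, and bias and variance refer to the limit law. The bin sizes and sample splitting were chosen for the proof, and we make no claim about finite-sample performance. Optimality of $J(G)$ is not proved for asymmetric laws outside (C5). The bin-wise constant pilots also use the fact that the covariate is one-dimensional.

## Appendix A. Proofs of theorems

Constants $c,C$ may change from line to line. We write $a\preceq b$ if $a\le CL^Cb$. The definitions in Section 2.1 give
$$k\sim N^{1/2}\lambda^{1/4}\ge\lambda^{3/4},\qquad Bk=N,\qquad B=O(k),\qquad k\delta=O(\lambda^{-1/2}),\qquad L=O(\log k).$$
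So there are $O(k)$ bins, all within $O(\lambda^{-1/2})$ of $t_0$, and $\delta=O(1/k)$. Any quantity that is $\preceq1/k$ is $o(N^{-1/2})$.

**Lemma 1.** *Assume (C4). Let $\|\phi\|\le1$, $A=A_\phi$, $X=s\varepsilon$ and $X'=s'\varepsilon'$, where $s,s'\in[\sigma_0/2,2\sigma_0]$. Then $E|\partial_xA(X,X')|+E|\partial_yA(X,X')|\le C$. For all real $u,w$ and $|u_0|\le1$,*
$$E|A(X+u_0+u,X'+w)-A(X+u_0,X')|\le C(|u|+|w|), \tag{A.1}$$
$$|EA(X+u,X'+w)-uE\partial_xA(X,X')-wE\partial_yA(X,X')|\le C(u^2+w^2). \tag{A.2}$$

**Proof.** Differentiation gives $\partial_xA=|y|\phi'(-xy)$ and
$$|A|\le1,\quad|\partial_xA|\le|y|,\quad|\partial_x^2A|\le y^2,\quad|\partial_x\partial_yA|\le1.$$
We claim that $E|\partial_xA(X+u,X'+w)|\le C$ for $|w|\le2$, and that $u\mapsto E\partial_xA(X+u,X')$ has Lipschitz constant at most $C$. In case (a) this follows from the displayed bounds. In case (b) the density $\tilde g$ of $X$ is bounded and Lipschitz, and for $y\neq0$,
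$$E\partial_xA(X+u,y)=\int_0^\infty\phi'(v)\,\tilde g(-v/y-u)\,dv. \tag{A.3}$$
The same formula holds with absolute values on $\partial_xA$ and $\phi'$. The claim follows because $\int|\phi'|\le1$. By antisymmetry it also holds with the two arguments exchanged.

For (A.1) we may assume $|u|,|w|\le1$, since $A$ is bounded. We then integrate the derivatives along two segments. For (A.2), note that
$$|A(x+u,y+w)-A(x+u,y)-A(x,y+w)+A(x,y)|\le|uw|.$$
Take expectations, expand in each variable separately, and use (3). □

In particular, $|d_\phi|+\sup|\psi_\phi|\le C\|\phi\|$. Writing $\phi^{[c]}(w)=\phi(cw)$, we also have
$$EA_\phi(sx,s'\varepsilon')=\psi_{\phi^{[ss']}}(x),\qquad E\partial_xA_\phi(s\varepsilon,s'\varepsilon')=d_{\phi^{[ss']}}/s. \tag{A.4}$$

**Proof of Proposition 1.** Take a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_j(w)=\chi(j^{-1}\log w)$ for $w>0$.

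(i) Let $\phi(w)=w\chi_j(w)$. As $j\to\infty$, $\phi'\to1$ boundedly on $(0,\infty)$. The positive and negative parts of $\varepsilon$ both have mean $\gamma=E|\varepsilon|/2$. Dominated convergence gives $\psi_\phi(x)\to\gamma x$ in $L^2(G)$ and $d_\phi\to E\{|\varepsilon'|1(\varepsilon\varepsilon'<0)\}=\gamma$. This proves (i).

(ii) Let $\phi=\chi_j$. Then $\psi_\phi(x)\to G(0)1(x>0)-\{1-G(0)\}1(x<0)$ boundedly, so $E\psi_\phi^2\to G(0)\{1-G(0)\}$. A Lipschitz density vanishes at infinity, so (A.3) gives
$$d_\phi=E\int\chi'(v)\,g(-e^{jv}/\varepsilon')\,dv\to g(0).$$
This proves (ii). Together, (i) and (ii) give $J>0$. If $I(G)<\infty$, integration by parts gives $d_\phi=E\ell\psi_\phi$, and hence $J\le I(G)$.

(iii) It remains to show that $I(G)\le J$ when $G$ is symmetric and $J<\infty$. Every $\psi_\phi$ is then odd, and so is $\ell^*=J\psi^*$. Let $X=|\varepsilon|$, and let $\nu$ be the law of $\log X$. Define a distribution on the real line by
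$$U(\varphi)=E\{\varphi'(\log X)/X-\ell^*(X)\varphi(\log X)\}.$$
With $\phi=\varphi\circ\log$, the identities $d_\phi=E\ell^*\psi_\phi$ say that $U*\nu=0$.

Put $\alpha=1$ in case (a) and $\alpha=0$ in case (b). Then $e^{\alpha v}U$ is a finite measure plus the derivative of a finite measure. In case (a), this holds because $e^vU=\nu-\nu'-e^v\ell^*(e^v)\nu$ and $E|X\ell^*(X)|<\infty$. In case (b), it holds because
$$E\{\varphi'(\log X)/X\}=2\int\varphi'(v)g(e^v)\,dv$$
and $g(e^v)-g(0)1(v<0)$ is integrable.

The Fourier transform of $e^{\alpha v}U$ is therefore continuous, and its product with $\xi\mapsto EX^{\alpha+i\xi}$ vanishes. In case (a), $EX^z$ is analytic for $0<\operatorname{Re}z<2$. In case (b), it is analytic for $-1<\operatorname{Re}z<0$ and continuous up to the imaginary axis. In neither case can it vanish on a segment of the line $\operatorname{Re}z=\alpha$. Hence $U=0$.

This says that on $(0,\infty)$ the distributional derivative of the measure $dG$ is the finite measure $-\ell^*dG$. So $G$ has an absolutely continuous density there, with $g'=-\ell^*g$ and a finite limit at zero. Since $G$ is symmetric and has no atom at zero, it has an absolutely continuous density on $\mathbb R$. Thus $I(G)=E\ell^{*2}=J$. □

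We now prepare the proof of Theorem 1. By (C2) and Chernoff's inequality, $\max_b|n_b/(f_0k)-1|\le\epsilon_n$ with probability tending to one, for some $\epsilon_n\to0$. Until the end of the proof of Theorem 1(i), we condition on which bin each $t_i$ falls in, and assume that this event holds. All bounds are uniform over such assignments and over bins.

The observations remain independent, and they are identically distributed within each bin. Write $m_b=m(x_b)$ and $\sigma_i=\sigma(t_i)$. Let $S_b$ have the law of $\sigma(T)$ given that $T$ is in bin $b$. Let $S'$ have the equally weighted mixture of these laws over the reference bins. These variables converge uniformly to $\sigma_0$. Taking $S_b,S',\varepsilon,\varepsilon'$ independent, put
$$\boldsymbol\psi(x)=E\mathbf A(x,S'\varepsilon'),\qquad \boldsymbol\Gamma_b=E(\boldsymbol\psi\boldsymbol\psi^T)(S_b\varepsilon),\qquad \mathbf d_b=E\partial_x\mathbf A(S_b\varepsilon,S'\varepsilon').$$

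**Lemma 2.** *The pilots can be modified on an event of probability $o(1)$ so that each $\tilde\theta_b$ still depends only on the first part of bin $b$, and*
$$|E(\tilde\theta_b-m_b)|+E(\tilde\theta_b-m_b)^2\le C/k_0 .$$

**Proof.** In case (a) no modification is needed, because $|m(t)-m_b|\le C\delta\le C/k_0$ on the bin.

In case (b), $|\tilde\theta_b-m_b-Z|\le C\delta$, where $Z$ is the median of $k_0$ independent copies of $S_b\varepsilon$. Their distribution function $F$ satisfies $F(0)=1/2$ and $F'(0)\ge c$, and $F'$ has Lipschitz constant at most $C$. Put $W=F(Z)-1/2$. This is the centered median of an odd number of uniform variables. It is therefore symmetric, with $EW^2\le1/k_0$ and $P(|W|>c_1)\le2e^{-2c_1^2k_0}$.

For a small constant $c_1$, we have $Z=W/F'(0)+O(W^2)$ on the event $\{|W|\le c_1\}$. Redefine $\tilde\theta_b=m_b$ off this event. The moment bounds follow from the symmetry of $W$. The probability that any of the $O(k)$ pilots changes tends to zero. □

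We use the modified pilots from now on. For $i$ in the third part of an inner bin $b$, put $\xi_i=\hat{\mathbf c}_b^T\hat{\boldsymbol\psi}(y_i-\tilde\theta_b)$.

**Lemma 3.** *Uniformly over the inner bins,*
$$|\hat{\mathbf c}_b|^2\le L^3,\qquad E(1-\hat{\mathbf c}_b^T\mathbf d_b)^2\le CL^{-2},\qquad E\{\xi_i-\sigma_0\psi^*(\varepsilon_i)\}^2\to0 .$$

**Proof.** The first bound follows from $\hat Q_b(\hat{\mathbf c}_b)\le\hat Q_b(\mathbf 0)=L^2$.

Let $i$ be in the second or third part of bin $b$. For $\tilde\theta\in\{\tilde\theta_*,\tilde\theta_b\}$ and $u_0\in\{0,\eta\}$, we claim that
$$E|\hat{\boldsymbol\psi}(y_i-\tilde\theta+u_0)-\boldsymbol\psi(\sigma_i\varepsilon_i+u_0)|^2\preceq\lambda^{-3/8}. \tag{A.5}$$
The coordinates are bounded, so it is enough to bound first absolute moments. Condition on the covariates and the first parts, and apply (A.1) with $u=m(t_i)-\tilde\theta$ and $w=m(t_j)-\tilde\theta_{b(j)}$. By Lemma 2,
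$$E(|u|+|w|)\le C(\lambda^{-1/2}+k_0^{-1/2})\preceq\lambda^{-3/8}.$$
At this cost we may replace the first term in (A.5) by $n_R^{-1}\sum_j\mathbf A(\sigma_i\varepsilon_i+u_0,\sigma_j\varepsilon_j)$. Given observation $i$, this average has mean $\boldsymbol\psi(\sigma_i\varepsilon_i+u_0)$, and each coordinate has variance at most $1/n_R$. This proves (A.5).

By (A.5), the variance bound for an average of $k_0$ bounded terms, and (A.2),
$$(E|\hat{\mathbf d}_b-\mathbf d_b|^2)^{1/2}\preceq\frac{\lambda^{-3/16}+k_0^{-1/2}}{\eta}+\eta\preceq\lambda^{-1/16},\qquad E|\hat{\boldsymbol\Gamma}_b-\boldsymbol\Gamma_b|\preceq\lambda^{-3/16}.$$
Define $Q_b$ like $\hat Q_b$, with $\boldsymbol\Gamma_b$ and $\mathbf d_b$ in place of their estimates. The expected supremum of $|\hat Q_b-Q_b|$ over $|\mathbf c|^2\le L^3$ is $\preceq\lambda^{-1/16}$. Both minimizers lie in this ball, so
$$EQ_b(\hat{\mathbf c}_b)\le\min Q_b+o(1).$$

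Fix a finite combination $\phi=\sum_lc_l\phi_l$, and let $\mathbf c$ be its coefficient vector padded with zeros. Put $\phi^\circ=\phi^{[\sigma_0^2]}$. The map $c\mapsto\phi^{[c]}$ is continuous in $\|\cdot\|$, so (A.4) gives, uniformly in $b$,
$$\mathbf c^T\boldsymbol\Gamma_b\mathbf c\to E\psi_{\phi^\circ}^2,\qquad \mathbf c^T\mathbf d_b\to d_{\phi^\circ}/\sigma_0.$$
If $d_{\phi^\circ}\ne0$, evaluating $Q_b$ at $\mathbf c/(\mathbf c^T\mathbf d_b)$ yields
$$\limsup_n\,\max_b\,\min Q_b\le\sigma_0^2E\psi_{\phi^\circ}^2/d_{\phi^\circ}^2.$$
The functions $\phi^\circ$ are dense in $\Phi$. Therefore
$$EQ_b(\hat{\mathbf c}_b)\le\sigma_0^2/J+o(1), \tag{A.6}$$
which implies the second bound of the lemma.

For $i$ in the third part, (5) and (A.4) give $E\{\boldsymbol\psi(\sigma_i\varepsilon_i)\psi^*(\varepsilon_i)/\sigma_i\}=\mathbf d_b/J$. Observation $i$ is independent of $\hat{\mathbf c}_b$, so
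$$E\Big\{\hat{\mathbf c}_b^T\boldsymbol\psi(\sigma_i\varepsilon_i)-\frac{\sigma_0^2}{\sigma_i}\psi^*(\varepsilon_i)\Big\}^2
=E\hat{\mathbf c}_b^T\boldsymbol\Gamma_b\hat{\mathbf c}_b-\frac{2\sigma_0^2}{J}E\hat{\mathbf c}_b^T\mathbf d_b+\frac{\sigma_0^4}{J}ES_b^{-2}.$$
By (A.6) and the second bound, the right side is at most $o(1)$. The third assertion now follows from (A.5), the first bound, and the uniform convergence $\sigma_i\to\sigma_0$. □

Let $\mathcal F$ be generated by the first two parts of all bins. The next lemma is where (3) removes the need for any rate in (C3).

**Lemma 4.** *For $i$ in the third part of an inner bin $b$,*
$$E\{\hat{\boldsymbol\psi}(y_i-\tilde\theta_b)\mid\mathcal F\}=-\mathbf d_b(\tilde\theta_b-m_b)+\mathbf R_b,\qquad E|\mathbf R_b|\preceq1/k .$$

**Proof.** Given all first parts, the left side is an average of $n_R$ independent terms with bounded coordinates. It differs from its conditional mean by $\preceq n_R^{-1/2}\preceq1/k$ in $L^1$.

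To compute that conditional mean, apply (A.2) with $u=m(t_i)-\tilde\theta_b$ and $w=m(t_j)-\tilde\theta_{b(j)}$, and integrate over $t_i$ and $t_j$. Coordinate by coordinate, the result is
$$-\mathbf d_b(\tilde\theta_b-m_b)-\frac1{\lceil k\rceil}\sum_{b'}\mathbf v_{bb'}(\tilde\theta_{b'}-m_{b'})
+O\Big\{\delta+(\tilde\theta_b-m_b)^2+\frac1{\lceil k\rceil}\sum_{b'}(\tilde\theta_{b'}-m_{b'})^2\Big\}.$$
Here $b'$ runs over the reference bins, and $\mathbf v_{bb'}=E\partial_y\mathbf A(S_b\varepsilon,S_{b'}\varepsilon')$ is nonrandom with bounded coordinates.

By Lemma 2, the last term has expectation $O(1/k_0)$. The pilots are independent, so each coordinate of the middle term has mean $O(1/k_0)$ and variance $O\{1/(kk_0)\}$. Both terms are $\preceq1/k$ in $L^1$. □

**Proof of Theorem 1.** Put $u_b=(x_b-t_0)/h$ and $\mathbf S_n=B^{-1}\sum_b(\mathbf z\mathbf z^TK)(u_b)$. This is a Riemann sum converging to $\mathbf S$. From (4),
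$$\hat m^{(r)}(t_0)-\bar m_r=\frac{r!}{h^r}\sum_b\omega_b(\hat\theta_b-m_b),\qquad \omega_b=\frac1B\mathbf e_{r+1}^T\mathbf S_n^{-1}\mathbf z(u_b)K(u_b)=O(1/B).$$

(i) By Lemma 4,
$$\hat\theta_b-m_b=(1-\hat{\mathbf c}_b^T\mathbf d_b)(\tilde\theta_b-m_b)+\hat{\mathbf c}_b^T\mathbf R_b+\frac1{n_b'}\sum_i\{\xi_i-E(\xi_i\mid\mathcal F)\}.$$
We multiply each of the three terms by $\omega_b$ and sum over $b$.

For the first term, the inner pilots are independent of one another and of the family $(\hat{\mathbf c}_b)$. Given this family, the sum has mean $\preceq1/k$ in absolute value, by Lemmas 2 and 3. Its expected conditional variance is at most $C/(BL^2k_0)\le C/(NL)$. So the first sum is $o_p(N^{-1/2})$.

The second sum is $\preceq1/k$ in $L^1$, and is also $o_p(N^{-1/2})$.

In the third sum, replace $\xi_i-E(\xi_i\mid\mathcal F)$ by $\sigma_0\psi^*(\varepsilon_i)$. Given $\mathcal F$, the differences are independent and centered. By Lemma 3, the resulting error has second moment $o(\sum_b\omega_b^2/n_b')=o(1/N)$.

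Observation $i$ now has weight $\omega_b/n_b'$ if it lies in a third part, and weight zero otherwise. Replace these weights by $K_r^*\{(t_i-t_0)/h\}/(f_0N)$. The sum of squared changes is at most
$$CN^{-2}\Big\{Bk_0+k\sum_b(\operatorname{osc}_bK_r^*)^2+o(N)\Big\}=o(1/N).$$
Here $\operatorname{osc}_b$ is the oscillation over the rescaled bin, and the last step uses Riemann integrability. The variables $\psi^*(\varepsilon_i)$ are independent, centered and independent of the design. So this replacement costs $o_p(N^{-1/2})$, and (i) follows.

(ii) The moment $\sum_b\omega_bu_b^l$ equals $1(l=r)$ for $l\le p$. It vanishes whenever $l-r$ is odd, because the grid and $K$ are symmetric. For every $l$ it converges to $\int u^lK_r^*$. Taylor's formula for $m(x_b)$ gives (ii).

(iii) The weights $K_r^*\{(t_i-t_0)/h\}$ are bounded, and $N^{-1}$ times the sum of their squares converges in probability to $f_0\int K_r^{*2}$. Apply Lindeberg's theorem to the sum in (i), conditionally on the design. By Markov's inequality, the remainder in (i) is also conditionally negligible, in probability.

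The proofs of (i) and (iii) use $m$ only through its local Lipschitz constant, and $\sigma$ only through $\sigma_0$ and its modulus of continuity at $t_0$. This gives the last assertion. □

For Theorem 2, put $g_v(x)=e^{-v}g(e^{-v}x)$ and $a_j=g^{-1}\partial_v^jg_v|_{v=0}$. Under (C5), Cauchy's estimates show that $v\mapsto g_v/g$ is real-analytic from $\mathbb R$ into $L^\infty$. They also bound every partial derivative of $g_v(x)$ by a multiple of $g(x)$, locally uniformly in $v$. In addition, $g(x+u)\le Cg(x)$ for $|u|\le1$.

**Lemma 5.** *Under (C5), every $a\in L^2(G)$ orthogonal to $\mathcal V$ lies in the closed linear span of $a_0,a_1,\dots$.*

**Proof.** By analyticity, a function orthogonal to all $a_j$ is orthogonal to all $g_v/g$. It therefore suffices to show that $ag$ lies in the closed span $\mathcal N$ of $\{g_v:v\in\mathbb R\}$ in $\mathcal W=L^2\{(1+|x|)^{1+q}dx\}$. Indeed, the norm of $u$ in $\mathcal W$ is equivalent to that of $u/g$ in $L^2(G)$. We may use complex scalars and take real parts at the end.

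Put $M_\pm u(z)=\int_0^\infty x^zu(\pm x)\,dx$. Let $H^2$ be the space of analytic functions on $\Omega$ with uniformly bounded $L^2$ norms on vertical lines, normed by their boundary values. After the substitution $x=e^v$, the Paley–Wiener theorem for a strip [11] says that $u\mapsto(M_+u,M_-u)$ is an isomorphism of $\mathcal W$ onto $H^2\times H^2$.

The functions $M_\pm g$ are analytic for $-1<\operatorname{Re}z<q$ and bounded on closed substrips. Also $M_\pm g_v=e^{vz}M_\pm g$. If $u$ is continuous with compact support in $(0,\infty)$, then $\int g_{\log s}\,u(s)\,ds$ lies in $\mathcal N$ and has transforms $M_+u\cdot M_\pm g$. Such functions $M_+u$ are dense in $H^2$. Hence
$$(F\,M_+g,\ F\,M_-g)\ \text{ is the transform of an element of }\mathcal N\text{ for every }F\in H^2. \tag{A.7}$$

Orthogonality of $a$ to $\mathcal V$ means that
$$\int_0^\infty\!\!\int_0^\infty\phi(xy)\{(ag)(x)g(-y)-(ag)(-x)g(y)\}\,dx\,dy=0\qquad(\phi\in\Phi).$$
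So $M_+(ag)M_-g=M_-(ag)M_+g$ on the imaginary axis, and hence on $\Omega$. Since $M_\pm g$ have no common zero, there is an analytic $F$ on $\Omega$ with $M_\pm(ag)=F\,M_\pm g$. This $F$ need not lie in $H^2$, so we approximate it.

We use three standard facts on Hardy spaces [4], transferred to strips by conformal mapping. A nonzero bounded analytic function has an integrable boundary log-modulus with respect to harmonic measure. It is the product of a Blaschke product, a singular inner function and an outer function, and the singular measure vanishes on arcs across which the function is analytic. Dividing an $H^2$ function by a Blaschke product formed from some of its zeros leaves it in $H^2$.

The function $M_+g$ has no singular factor on $\Omega$. To see this, let $W=(q+1)/2$ be the width of $\Omega$. The singular measure could only have atoms at the two ends of the strip. For each fixed $x\in(-1/2,q/2)$, such an atom would force
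$$\log|M_+g(x+i\xi)|\le C-ce^{\pi|\xi|/W}$$
on a half-line of values $\xi$. Choose $x$ so close to $-1/2$ that $x+W<q$. Then $M_+g$ is bounded on the strip $x\le\operatorname{Re}z\le x+W$. Harmonic measure for that strip has density of order $e^{-\pi|\xi|/W}$, so the displayed bound contradicts log-integrability.

Thus $M_+g=\mathcal B\,\mathcal O$, with $\mathcal B$ a Blaschke product and $\mathcal O$ outer, and $\mathcal OF=M_+(ag)/\mathcal B\in H^2$. Let $\mathcal O_j$ be the outer function with boundary modulus $\min(1,j|\mathcal O|)$ and $\mathcal O_j(0)>0$. Then $|\mathcal O_j|\le1$ and $|\mathcal O_j/\mathcal O|\le j$, so $\mathcal O_jF\in H^2$.

Dominated convergence gives $\mathcal O_j(0)\to1$. The integral of $|1-\mathcal O_j|^2$ against harmonic measure at $0$ is at most $2-2\mathcal O_j(0)$. So $\mathcal O_j\to1$ almost everywhere on the boundary along a subsequence. Along that subsequence,
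$$\mathcal O_jF\,M_\pm g=\mathcal O_jM_\pm(ag)\to M_\pm(ag)\quad\text{in }H^2.$$
By (A.7), $ag\in\mathcal N$. □

**Proof of Theorem 2.** Fix a smooth nonzero $\zeta$ with compact support in $(-1,1)$, and put
$$m_\theta(t)=\theta N^{-1/2}\zeta\{(t-t_0)/h\}.$$
By the bandwidth condition, $m_\theta\in\mathcal H$ for a small fixed $\theta>0$ and all large $n$. The same condition gives $N\ge cn^{2/3}$.

Assume first (C5). The function $\ell-J\psi^*$ has mean zero and is orthogonal to $\mathcal V$. Moreover $a_0=1$ and $Ea_j=0$ for $j\ge1$. Given $\epsilon>0$, Lemma 5 therefore provides $a=\sum_{j=1}^Dc_ja_j$ with
$$E(\ell-a)^2\le J+\epsilon.$$
Put $\kappa=(\log n)^{-2}$, and replace the derivatives defining $a$ by forward difference quotients with step $\kappa$. This gives numbers $\gamma_0,\dots,\gamma_D$ such that
$$\sum_l\gamma_l=0,\qquad\gamma_l=O(\kappa^{-D})=o(N^{1/2}),\qquad\sum_l\gamma_l\,g_{l\kappa}/g\to a\ \text{ uniformly}.$$

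We now construct a random scale function. Cover $[t_0-h,t_0+h]$ by cells of length $n^{-3}$, with $t_0$ as an endpoint. Independently for each cell, draw a label $l\in\{0,\dots,D\}$ with probabilities
$$\pi_l=\frac1{D+1}-\gamma_l\,m_\theta(t'),$$
where $t'$ is the left endpoint of the cell. These are positive for large $n$. Set $\log\sigma=l\kappa$ on the cell, except on two end pieces of length $n^{-5}$, where $\log\sigma$ goes linearly to zero. Set $\sigma=1$ outside the cells.

Then $\sigma(t_0)=1$ and
$$|\log\sigma(t)-\log\sigma(t')|\le D\kappa\min(1,n^5|t-t'|)\qquad\text{for all }t,t'.$$
Since $\kappa\log n\to0$, every realization lies in $\mathcal S$ for large $n$.

With probability $1-O(1/n)$, no design point falls in an end piece and no cell contains two design points. So the law of the data, averaged over $\sigma$, is within $O(1/n)$ in total variation of an i.i.d. law $P_\theta$. Under $P_\theta$, the conditional density of the response on the cells is
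$$p_\theta(y\mid t)=\sum_l\pi_l\,g_{l\kappa}\{y-m_\theta(t)\},$$
and it is $g(y)$ elsewhere. The bounds stated before Lemma 5 give, uniformly in $t$ and $y$,
$$\frac{p_\theta(y\mid t)}{p_0(y\mid t)}=1+m_\theta(t)\{\ell(y)-a(y)\}+o(N^{-1/2})\,1(|t-t_0|\le h),$$
and also $p_0/g\to1$ uniformly.

Under $P_0$, the $n$ ratios minus one are i.i.d., centered and uniformly $O(N^{-1/2})$. The sum of their variances tends to
$$\rho^2=\theta^2f_0\,E(\ell-a)^2\int\zeta^2 .$$
Expanding the logarithm gives $\log(dP_\theta/dP_0)\to N(-\rho^2/2,\rho^2)$ under $P_0$.

The assumed convergence of $\check m_n$ holds along every sequence. It is therefore uniform over the class and is preserved by averaging over $\sigma$. Thus $N^{1/2}h^r\check m_n$ converges to $N(0,V)$ under $P_0$ and to $N(\Delta,V)$ under $P_\theta$, where $\Delta=\theta\,r!\int K_r^*\zeta$.

By the Neyman–Pearson lemma, tests based on $\check m_n$ cannot be more powerful than likelihood ratio tests. Hence $\Delta^2\le V\rho^2$, which gives
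$$V\ge\frac{r!^2\,(\int K_r^*\zeta)^2}{f_0\,(J+\epsilon)\int\zeta^2}.$$
Let $\epsilon\to0$, and let $\zeta\to K_r^*$ in $L^2$. This gives $V\ge V_r$.

Finally, let $G$ be symmetric, so that $J=I(G)$. If $I(G)=\infty$, then $V_r=0$ and there is nothing to prove. Otherwise take $\sigma\equiv1$ and $a=0$. A location family with finite Fisher information is differentiable in quadratic mean, so the log-likelihood ratio has the same normal limit, now with $\rho^2=\theta^2f_0I(G)\int\zeta^2$. The Neyman–Pearson argument applies unchanged. □
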